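# Attacks at the Threshold: A Cube-Root Law for Sparsifying Front Ends on Compressible Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsifying front end protects a classifier by keeping only the $K$ largest of the $N$ transform coefficients of its input. Its known guarantees require that the adversary cannot change which coefficients are kept. This holds for exactly sparse data at high SNR, but fails when the coefficients decay gradually. In this paper, we ask how much the adversary gains by exchanging coefficients across the threshold. For power-law data and a random linear classifier, we compute this gain with exact leading constants. In localized bases, it changes the known guarantees only by a constant factor. In delocalized bases such as the DCT, the optimal attack with $\ell_\infty$ budget $\epsilon$ causes distortion proportional to $\epsilon^{2/3}$. The ratio of defended to undefended distortion then *grows* as the cube root of the SNR, and the front end can create adversarial examples where none existed. Soft thresholding removes the effect.

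## I. Introduction

Small input perturbations can change the decisions of accurate classifiers [1], and linear models already exhibit the problem [2]. Marzi, Gopalakrishnan, Madhow and Pedarsani [3] analyzed a defense that keeps the $K$ largest coefficients of the input in an orthonormal basis. For $K$-sparse data, they showed that it attenuates a semi-white box attack, which ignores the defense, by a factor $K/N$. In localized bases they obtained nearly the same attenuation for a white box attack.

Their analysis takes place in a high SNR regime. Here $\mathrm{SNR}=\lambda/\epsilon$, where $\lambda$ is the smallest retained magnitude and $\epsilon$ is the attack budget. For exactly sparse data, a large SNR fixes the retained set. Natural data, however, are only approximately sparse. Their $K$th and $(K+1)$th coefficients are nearly equal, so a small perturbation can exchange them. The exchange moves the output by an amount of order $\lambda$, the very quantity that a high SNR makes large. We determine the total effect of such exchanges.

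**Contributions:** We consider data whose sorted coefficients decay as $k^{-\alpha}$ and occupy random positions in the basis. Let $\rho=K/N$. Over SNR ranges specified below, we prove the following.

- In every basis, the semi-white box distortion is $1+1/\alpha$ times its value for sparse data (Theorem 1). In localized bases, the optimal white box distortion acquires an explicit additional term, linear in $\epsilon$ (Theorem 2).
- In delocalized bases, the ratio of the optimal white box distortion to the undefended distortion is asymptotic to an explicit constant times $(\rho^2\,\mathrm{SNR})^{1/3}$ (Theorem 3, our main result). For the DCT with fixed $\rho$, the ratio has order $N^{1/6}$ at the SNR threshold of [3].
- The front end can make a robust decision vulnerable (Corollary 1). Shrinking the retained coefficients restores the formulas of [3] (Proposition 1).

## II. Related Work

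The analysis of [3] was extended to neural networks in [4], again with a fixed retained set. Both papers treat approximate sparsity as a source of signal distortion, and neither quantifies changes of support. Our results concern data outside their hypotheses. Other guarantees address sparse coding with a gap condition on the encoder [5], and recovery of approximately sparse signals under $\ell_0$ attacks [6]. Experiments show that nondifferentiable preprocessing can be circumvented [7] and that compression can amplify attacks [8]. We know of no earlier asymptotic evaluation of the optimal attack on this front end when the support can change.

The closest idea to Theorem 1 comes from statistics. Under Gaussian noise, the jump of hard thresholding contributes "search degrees of freedom," which shrinkage cancels; see Tibshirani [9] and the references there. Our factor $1+1/\alpha$ is an analogue of this effect. Theorems 2 and 3 require, in addition, an optimization over all perturbations.

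The constant in Theorem 3 rests on a central limit theorem of Salem–Zygmund type [10]. Our version (Lemma 3) holds simultaneously for all bounded coefficients on a random set of basis vectors. Its proof uses Lindeberg's replacement method [11] and Maurey's sampling argument [12].

## III. Problem Formulation

### A. Preliminaries

Let $\Psi=[\psi_1,\dots,\psi_N]$ be a deterministic orthonormal basis, and put
$$M=\max_j\|\psi_j\|_1,\qquad \beta=\max_j\|\psi_j\|_\infty .$$
All limits are as $N\to\infty$. The basis and the parameters $K\le N/2$, $\lambda$ and $\epsilon$ may depend on $N$, while $\alpha>0$ is fixed. We write $a\ll b$ for $a/b\to0$, and use $o_P,O_P$ for bounds in probability. When a bound is asserted for all perturbations, its error terms are uniform over them. We write $t^\pm=\max(\pm t,0)$, and $Z$ denotes a standard normal variable.

**Assumption.** The data sample is
$$x=\sum_{k=1}^N a_k\phi_k,\qquad a_k=\lambda\,(K/k)^\alpha,$$
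where $\phi_1,\dots,\phi_N$ are the basis vectors in uniformly random order, with independent uniform signs. The classifier $w$ is independent of these choices. Its entries are i.i.d. from a fixed subgaussian law with
$$\mathbb E w_1=\mathbb E\operatorname{sgn}(w_1)=0,\qquad \mathbb E|w_1|=\mu,\qquad \mathbb Ew_1^2=\sigma^2>0.$$

This is the classifier ensemble of [3], with a tail condition added. Put $g_k=\phi_k^Tw$. Given the $\phi_k$, these variables are centered, uncorrelated and uniformly subgaussian. In particular, their moments are bounded and $\max_k|g_k|=O_P(\sqrt{\log N})$.

### B. System Model

The front end is $f(x)=\Psi\mathcal H_K(\Psi^Tx)$, where $\mathcal H_K$ keeps the $K$ entries of largest magnitude, with any fixed rule for ties. A perturbation $e$ with $\|e\|_\infty\le\epsilon$ changes the output by
$$D(e)=w^Tf(x+e)-w^Tf(x).$$
For $K$-sparse $x$, $|D(e)|$ is the performance measure of [3]. The undefended, semi-white box and white box distortions are
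$$\Delta_0=\epsilon\|w\|_1,\qquad \Delta_{\rm SW}=|D(\epsilon\operatorname{sgn}w)|,\qquad \Delta_{\rm W}=\sup_{\|e\|_\infty\le\epsilon}|D(e)|.$$
Let $P$ be the projection onto the span of $\phi_1,\dots,\phi_K$. If the retained set cannot change, then $\Delta_{\rm W}$ equals
$$\Delta_{\rm fix}=\epsilon\|Pw\|_1 .$$

## IV. Attacks at the Threshold

### A. The Retained Set

The retained set is guaranteed to be fixed if $a_K-a_{K+1}>2M\epsilon$. For sparse data, this is the condition $\mathrm{SNR}>2M$ of [3]. In our model $a_K-a_{K+1}\sim\alpha\lambda/K$, so the guarantee needs an SNR about $K/\alpha$ times larger.

In all proofs we normalize $\epsilon=1$, so that $\lambda=\mathrm{SNR}$. Let $S=\{1,\dots,K\}$. The perturbed coefficients are $y_k=a_k+\phi_k^Te$. Let $S'$ be the set retained after the attack, and let $\theta=\min_{k\in S'}|y_k|$.

Each proof chooses a scale $\ell>0$ and works with
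$$d_k=\frac{\lambda-a_k}{\ell},\qquad \tau_k=\frac{\phi_k^Te}{\ell},\qquad b=\frac{\lambda-\theta}{\ell},\qquad r=\frac{K\ell}{\alpha\lambda}.$$
Thus $d_k$ is the signed distance of a coefficient below the clean threshold, $\tau_k$ is its displacement, and $b$ is the drop in the threshold. Note that $S=\{k:d_k\le0\}$.

The scale will always satisfy $1\ll r\ll K$. Solving $d_k\le u$ for $k$ gives $k\le K(1-\alpha ru/K)^{-1/\alpha}$. Hence, uniformly on any range $|u|=o(K/r)$,
$$\#\{k:d_k\le u\}=K+ru\,(1+o(1))+O(1). \tag{1}$$
So $r$ is the number of coefficients per unit distance near the threshold. The triangle inequality gives
$$k\in S'\ \Rightarrow\ d_k\le b+|\tau_k|,\qquad\quad k\notin S'\ \Rightarrow\ d_k\ge b-|\tau_k|. \tag{2}$$
In particular, $|d_k|\le|b|+|\tau_k|$ for $k\in S\triangle S'$.

### B. Decomposing the Distortion

Let $Q=(S\triangle S')\cup\{k\in S:y_k\le0\}$, and define
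$$J=\sum_{k\in S'}g_k-\sum_{k\in S}g_k,\qquad T=\ell\sum_{k\in Q}|g_k|\,(|\tau_k|+|b|).$$
We have $D(e)=e^TPw+\sum_{S'}g_ky_k-\sum_Sg_ky_k$. On $S\triangle S'$, (2) gives $|y_k-\lambda|\le\ell(2|\tau_k|+|b|)$. Therefore
$$\big|D(e)-e^TPw-\lambda J\big|\le2T. \tag{3}$$
The term $e^TPw$ is the one studied in [3]. The term $\lambda J$ is the gain from exchanges, and $T$ will be negligible.

Since $-w$ also satisfies our assumption, it suffices in the white box proofs to evaluate $\sup_eD(e)$. The same asymptotics then hold for $-\inf_eD(e)$.

## V. Analytical Results

### A. Counting Threshold Crossings

A *mark* is a function $u(\phi,w)$ of a signed basis vector and the classifier. An example is $g=\phi^Tw$. We write $u_k=u(\phi_k,w)$, and $\langle u\rangle$ for the average of $u$ over the $2N$ signed basis vectors. For marks $F_1,\dots,F_N$,
$$\operatorname{var}\Big(\sum_kF_k(\phi_k,w)\,\Big|\,w\Big)\le2\sum_k\langle F_k^2\rangle. \tag{4}$$
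Indeed, let $\bar F_k$ be the centered even part of $F_k$ as a function of $\phi$. Terms $k\ne l$ have covariance $-\langle\bar F_k\bar F_l\rangle/(N-1)$. Since $\langle(\sum_k\bar F_k)^2\rangle\ge0$, these covariances sum to at most $\sum_k\langle\bar F_k^2\rangle/(N-1)$.

**Lemma 1.** *Let $u,v$ be marks with $\langle u^6\rangle=O_P(1)$, $\langle|v|^{3/2}\rangle=O_P(1)$ and $\max|v|=o_P(K/r)$. Then, uniformly in $|c|\le3$,*
$$\frac1r\sum_ku_k\big(\mathbf 1[d_k\le c+v_k]-\mathbf 1[d_k\le0]\big)=\langle u\,(c+v)\rangle+o_P(1).$$
*The first inequality may also be taken strict. In particular,*
$$\sum_k|g_k|\,\mathbf 1\big[|d_k|\le|v_k|+2\big]=O_P(r). \tag{5}$$

*Proof.* Fix $c$ and condition on $w$. By (1), the mean of the left side is $\langle u(c+v)\rangle+o_P(1)$. By (1) and (4), its variance is at most
$$2r^{-2}\big\langle u^2\,(2r|c+v|+O(1))\big\rangle,$$
which is $O_P(1/r)$ by Hölder's inequality. This proves the claim for fixed $c$.

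For $u\ge0$ the left side is monotone in $c$, so a finite grid gives uniformity. In general, split $u=u^+-u^-$. Finally, (5) follows by taking $u=|g|$ and subtracting the cases $(2,|v|)$ and $(-2,-|v|)$. ∎

**Lemma 2.** *Let $v$ be as in Lemma 1 and odd in $\phi$. Let $e$ be a perturbation with $\max_k|\tau_k|=o_P(K/r)$. Suppose that*
$$d_k\le c+\tau_k\iff d_k\le c+v_k\qquad\text{for all }|c|\le1,\ k\notin B,$$
*where $\sum_{k\in B}(1+|g_k|)=o_P(r)$. Then $b=o_P(1)$ and $J=r\langle gv\rangle+o_P(r)$.*

*Proof.* Fix $\eta\in(0,1)$. Negative $y_k$ have magnitude $o_P(\lambda)$. Hence, with high probability, for $c=\pm\eta$,
$$A_c:=\{k:|y_k|\ge\lambda-\ell c\}=\{k:d_k\le c+\tau_k\}.$$
Since $\langle v\rangle=0$, Lemma 1 with $u=1$ gives $|A_c|=K+rc+o_P(r)$. Thus $A_{-\eta}\subseteq S'\subseteq A_\eta$ and $|b|\le\eta$ with high probability. Lemma 1 with $u=g^\pm$ now gives
$$|J/r-\langle gv\rangle|\le\eta\langle|g|\rangle+o_P(1).$$
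Let $\eta\to0$. ∎

### B. Ensemble Averaged Performance

#### 1) Semi-White Box Attack

**Theorem 1.** *For any orthonormal basis, if $\min(M,\sqrt{\log N})\ll\mathrm{SNR}\ll K$, then*
$$\frac{\Delta_{\rm SW}}{\epsilon K}\to\mu\Big(1+\frac1\alpha\Big)\quad\text{in probability.}$$

*Remark.* The limit for sparse data is $\mu$ [3]. Raising the SNR within this range does not reduce the correction, because exchanges become rarer and larger in the same proportion.

*Proof.* Take $\ell=1$ and $v=\phi^T\operatorname{sgn}(w)$, so that $\tau_k=v_k$. The mark $v$ is odd, uniformly subgaussian and bounded by $M$. Thus $\max|v|=o_P(\lambda)=o_P(K/r)$. By Parseval's identity, $\langle gv\rangle=\|w\|_1/N\to\mu$.

Lemma 2 with $B=\emptyset$ gives $\lambda J=K\mu/\alpha+o_P(K)$. By (4),
$$e^TPw=\sum_{k\le K}g_kv_k=K\mu+o_P(K).$$
With high probability, $|b|\le1$ and no coefficient in $S$ changes sign. Then (5) gives $T\le(\max|v|+1)\,O_P(r)=o_P(K)$. The theorem follows from (3). ∎

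#### 2) White Box Attack in Localized Bases

Let $\bar M=\big(\frac1N\sum_j\|\psi_j\|_1^{3/2}\big)^{2/3}$. Let $\Gamma$ be the average, over $j$, of the number of basis vectors whose support meets that of $\psi_j$.

**Theorem 2.** *If $\max(M,\rho\Gamma\bar M)\ll\mathrm{SNR}\ll K\bar M$, then*
$$\Delta_{\rm W}=\Delta_{\rm fix}+\frac{\epsilon\rho}{\alpha}\sum_{j=1}^N|\psi_j^Tw|\,\|\psi_j\|_1+o_P(\epsilon K\bar M).$$

*Remarks.*

1. Both main terms are $O_P(\epsilon K\bar M)$, so $\Delta_{\rm W}/\Delta_0=O_P(\rho\bar M)$.
2. For orthonormal wavelets with a fixed finite filter and a fixed number of levels, $M$ and $\Gamma$ are bounded. The attenuation is then of order $K/N$ throughout $1\ll\mathrm{SNR}\ll K$.

*Proof.* Take $\ell=\bar M$ and $v=\|\phi\|_1/\bar M$. Then $\langle v^{3/2}\rangle=1$, $\max v\ll K/r$, and $\delta:=r\Gamma/N\to0$. The second term in the theorem equals $\lambda r\langle|g|v\rangle$.

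*Upper bound.* Every perturbation has $|\tau_k|\le v_k$, so (2) gives
$$\{k:d_k<b-v_k\}\subseteq S'\subseteq\{k:d_k\le b+v_k\}.$$
Since $\langle v\rangle\le1$, Lemma 1 shows that, with high probability, $\{d_k\le v_k-2\}$ has fewer than $K$ elements and $\{d_k\le2-v_k\}$ has more than $K$. On this event, $|b|\le2$ for every $e$. Applying Lemma 1 again and using $\langle g\rangle=0$,
$$J/r\le\langle g^+(b+v)\rangle-\langle g^-(b-v)\rangle+o_P(1)=\langle|g|v\rangle+o_P(1).$$
No coefficient in $S$ changes sign, since $M\ll\lambda$. By (5), $T\le3M\,O_P(r)=o_P(K\bar M)$. Also $e^TPw\le\Delta_{\rm fix}$, so (3) gives the upper bound.

*Lower bound.* Choose $L\to\infty$ with $L\ll K/r$ and $L^2\delta\to0$. Let $W=\{k:|d_k|\le L\}$, so that $|W|\sim2Lr$. Call $k\in W$ *isolated* if the support of $\phi_k$ meets that of no other $\phi_l$ with $l\in W$. On the support of each isolated $\phi_k$, set $e=\operatorname{sgn}(g_k)\operatorname{sgn}(\phi_k)$. Elsewhere, set $e=\operatorname{sgn}(Pw)$.

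Let $B_1$ be the set of nonisolated indices in $W$, and let $B_2=\{k\notin W:|d_k|\le v_k+1\}$. Two distinct indices have overlapping supports with probability at most $\Gamma/(N-1)$. Together with (1), this gives
$$\mathbb E|B_1|=O(L^2\delta r),\qquad \mathbb E|B_2|=O\big(r\langle(v+1)\mathbf 1[v>L-1]\rangle\big)=O(rL^{-1/2}).$$
These sets do not depend on $w$, so $\sum_{B_1\cup B_2}(1+|g_k|)=o_P(r)$.

Any other index is either isolated, with $\tau_k=\operatorname{sgn}(g_k)v_k$, or satisfies $|d_k|>v_k+1$. Lemma 2 therefore applies to the odd mark $\operatorname{sgn}(g)v$. It gives $J=r\langle|g|v\rangle+o_P(r)$.

It remains to check that the linear term is nearly maximal. Let $B_3$ be the set of $k\le K$ for which the support of $\phi_k$ meets that of some $\phi_l$ with $l\in W$. Then $\mathbb E|B_3|=O(Lr+KL\delta)=o(K)$. By Hölder's inequality,
$$\mathbb E\big[\Delta_{\rm fix}-e^TPw\big]\le2\bar M\,\mathbb E\sum_{k\in B_3}|g_k|v_k\le2\sigma\bar M\,(\mathbb E|B_3|)^{1/3}K^{2/3}=o(K\bar M).$$
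The difference on the left is nonnegative, so Markov's inequality and (3) complete the proof. ∎

#### 3) White Box Attack in Delocalized Bases

When the basis vectors near the threshold overlap heavily, the exchanges compete for a common budget. Exchanging $j$ coefficients requires moving each by about $j\lambda/K$, at a total energy of order $j^3\lambda^2/K^2$. Equating this with $\epsilon^2N$ suggests a cube root. The next theorem confirms this and identifies the constant.

**Theorem 3.** *Let $m=\mathbb E|Z|^{3/2}$ and $C_*=(6m^2/\pi)^{1/3}\approx1.122$. If*
$$\sqrt{(\log N)^3/\rho}\ \ll\ \mathrm{SNR}\ \ll\ \rho/\beta^3,$$
*then*
$$\Delta_{\rm W}=(C_*+o_P(1))\,\sigma\left(\frac{\lambda\,\epsilon^2NK^2}{\alpha^2}\right)^{1/3}.$$
*Equivalently,*
$$\frac{\Delta_{\rm W}}{\Delta_0}=(C_*+o_P(1))\,\frac\sigma\mu\left(\frac{\rho^2\,\mathrm{SNR}}{\alpha^2}\right)^{1/3}.$$

*Remarks.*

1. The DCT and Hadamard bases have $M=\sqrt N$ and $\beta=O(N^{-1/2})$. If $K\gg(\log N)^3$, the theorem covers all of $2M<\mathrm{SNR}\ll KM$. This range runs from the threshold of [3] up to the order at which the support is guaranteed to be fixed.
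2. Since $\Delta_{\rm fix}=O_P(\epsilon\sqrt{NK})$, the fixed-support formula is too small by a diverging factor, of order at least $(\rho\,\mathrm{SNR}^2)^{1/6}$.
3. For a block DCT with block length $n_0\ge1/\rho$, the upper SNR limit of Theorem 3 and the lower limit of Theorem 2 both have order $\rho n_0^{3/2}$. We do not determine the constant at this crossover.

*Proof.* We first establish a uniform central limit theorem.

**Lemma 3.** *Let $W$ be a fixed set of $n$ indices, with $N\beta^2\ll n\ll N$. Then*
$$\sup_{z\in[-1,1]^W}\left|\,\Big\|\sum_{k\in W}z_k\phi_k\Big\|_1-\sqrt{\frac2\pi}\sum_{i=1}^N\Big(\sum_{k\in W}z_k^2\,\phi_k[i]^2\Big)^{1/2}\right|=o_P(\sqrt{Nn}).$$

*Proof.* Functions of vectors act entrywise, and $\operatorname{av}$ denotes the average of the $N$ entries. Put $q=\sqrt{N/n}$ and $\omega=q\beta\to0$. Define
$$\delta_k=qz_k\phi_k,\qquad Y=\sum_k\delta_k,\qquad V=\sum_k\delta_k^2.$$
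Then $\|\delta_k\|_\infty\le\omega$ and $\operatorname{av}\delta_k^2\le1/n$. We must show that $\operatorname{av}|Y|-\sqrt{2/\pi}\operatorname{av}\sqrt V$ is uniformly small.

Both averages are 1-Lipschitz in $z$ for the norm $\|z\|_2/\sqrt n$. Fix a small $\eta$ with $1/\eta$ an integer. At a cost of $2\eta$, we may restrict $z$ to a grid of at most $(3/\eta)^n$ points.

*Predicting the variance.* For every $z$ and every realization of the $\phi_k$, there is $I\subseteq W$ such that $\hat V=\eta^{-1}\sum_{k\in I}\delta_k^2$ satisfies
$$|I|\le3\eta n,\qquad \operatorname{av}|\hat V-V|\le3\omega/\sqrt\eta. \tag{6}$$
To see this, include each index independently with probability $\eta$. Then $\hat V[i]$ has mean $V[i]$ and variance at most $\omega^2V[i]/\eta$. By Markov's inequality, each requirement in (6) fails with probability at most $1/3$.

*Discarding a few terms.* For real $u,s$, define
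$$\Phi(u,s)=\mathbb E\big|u+\sqrt{s^++\eta^2}\,Z\big|.$$
Fix a grid point $z$ and an arbitrary set $I\subseteq W$. Reveal the $\phi_k$ with $k\in I$, and initialize a pair of vectors $(u,s)=(0,\hat V)$. Then reveal the remaining $\phi_k$, $k\in W$, one at a time.

At each step, the vector $A=\partial_u\Phi(u,s)\in[-1,1]^N$ is determined by the past. If $|A^T\phi_k|\le\eta q$, *accept* $k$ and replace $(u,s)$ by $(u+\delta_k,s-\delta_k^2)$. Otherwise *reject* $k$ and leave the pair unchanged.

By Parseval's identity, at most $n/\eta^2$ basis vectors would be rejected at any step. The conditional probability of a rejection is thus at most
$$p=\frac{n}{\eta^2(N-n)}\to0.$$
Hence $\eta n$ or more rejections occur with probability at most $2^np^{\eta n}$. A union bound over all pairs $(z,I)$ gives $(12p^\eta/\eta)^n\to0$. With high probability, therefore, every pair has fewer than $\eta n$ rejections. We work on this event, and for each $z$ choose $I$ as in (6).

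*Summing the accepted terms.* For $s\ge0$ we have $\partial_s\Phi=\frac12\partial_u^2\Phi$, using the right derivative at zero. On this half-plane, each derivative of positive order is bounded in terms of $\eta$. For a scalar $|t|\le\omega$, Taylor's formula gives
$$\big|\Phi(u+t,s-t^2)-\Phi(u,s)-t\,\partial_u\Phi(u,s)\big|\le C_\eta\big(\omega t^2+(s-t^2)^--s^-\big).$$
Here we used the identity $t^2-[s^+-(s-t^2)^+]=(s-t^2)^--s^-$.

Average this bound over the entries and sum over the accepted steps. Each linear term satisfies $|\operatorname{av}(A\delta_k)|\le\eta q^2/N=\eta/n$, and the negative parts telescope. The final pair $(u_*,s_*)$ therefore obeys
$$\big|\operatorname{av}\Phi(u_*,s_*)-\operatorname{av}\Phi(0,\hat V)\big|\le\eta+C_\eta(\omega+\operatorname{av}s_*^-).$$

At most $4\eta n$ indices were omitted, counting those in $I$. Orthonormality gives $\operatorname{av}|Y-u_*|\le2\sqrt\eta$. Moreover,
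$$s_*=\hat V-V+\sum_{k\text{ omitted}}\delta_k^2,$$
so (6) gives $\operatorname{av}s_*^-=o(1)$ and $\operatorname{av}s_*^+\le4\eta+o(1)$. Finally,
$$\big|\Phi(u,s)-|u|\big|\le\sqrt{s^++\eta^2},\qquad \Phi(0,\hat V)=\sqrt{2/\pi}\,\sqrt{\hat V+\eta^2}.$$
Combining these bounds with (6) yields
$$\big|\operatorname{av}|Y|-\sqrt{2/\pi}\operatorname{av}\sqrt V\big|\le C\sqrt\eta+o(1),$$
uniformly in $z$, with $C$ absolute. Since $\eta$ is arbitrary, the lemma follows. ∎

We return to the theorem. Normalize $\sigma=1$ and take $\ell=(\alpha\lambda/\rho)^{1/3}$. Then
$$\ell^2r=N,\qquad \lambda r=(\lambda NK^2/\alpha^2)^{1/3},$$
and the hypothesis becomes $N\beta^2\ll r\ll K/\log N$. In particular, $r\to\infty$, $\beta\to0$ and $\lambda r\gg\sqrt{NK}$.

*Step 1: Reduction to $J$.* Every perturbation satisfies $\sum_k\tau_k^2\le N/\ell^2=r$.

By (1), at least $(1-o(1))r$ indices with $d_k\le1$ lie outside $S'$. If $b>3$, each of them has $|\tau_k|>2$ by (2), which exceeds the budget. Similarly, at least $(1-o(1))r$ indices in $S'$ have $d_k>-1$, which rules out $b<-3$. Thus $|b|\le3$ for large $N$.

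It follows that $Q\subseteq\{|d_k|\le4\}\cup\{|\tau_k|>1\}$, so $|Q|=O(r)$. By Cauchy–Schwarz,
$$T=O_P\big(\ell r\sqrt{\log N}\big)=o_P(\sqrt{NK}). \tag{7}$$
Also $|e^TPw|\le\sqrt N\|Pw\|_2=O_P(\sqrt{NK})$. By (3), it remains to prove that $\sup_eJ/r\to C_*$ in probability.

*Step 2: Distant exchanges.* Fix $L\ge6$, and put
$$W=\{k:|d_k|\le L\},\qquad F=(S\triangle S')\setminus W.$$
We let $N\to\infty$ first and $L\to\infty$ afterwards. On $F$ we have $|\tau_k|\ge|d_k|/2$. Hence $\sum_Fd_k^2\le4r$, $|F|\le4r/L^2$, and
$$\sum_{k\in F}|g_k|\le\frac{4r}L+\sum_{k\notin W}|g_k|\,\mathbf 1\big[|g_k|>d_k^2/L\big].$$

The last sum does not depend on $e$. With high probability, only indices with $|d_k|\le\sqrt{L\log N}=o(K/r)$ contribute to it. Each term has mean $O(L^2/d_k^4)$ by the third moment bound. Summing over these indices in dyadic ranges of $|d_k|$, using (1), gives a mean of $O(r/L)$. Thus, outside an event of probability $O(L^{-1/2})+o(1)$,
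$$\sum_{k\in F}|g_k|=O(rL^{-1/2})\quad\text{for every }e. \tag{8}$$

*Step 3: Two facts about the window.* Since $\beta\to0$, Lindeberg's theorem shows that, given the $\phi_k$, any two distinct $g_k$ converge jointly to independent standard normals. The convergence is uniform over the choice of the two basis vectors. By (1), the $d_k$ with $k\in W$ become equidistributed on $[-L,L]$. Computing first and second moments therefore gives
$$\frac1r\sum_{k\in W}H(d_k,g_k)\to\int_{-L}^L\mathbb E\,H(u,Z)\,du\quad\text{in probability}, \tag{9}$$
for every almost everywhere continuous $H$ with $H(u,g)=O(1+g^2)$.

Next, for $z\in\mathbb R^W$ we have $z^T\tau\le\ell^{-1}\|\sum z_k\phi_k\|_1$. Lemma 3 and Cauchy–Schwarz give
$$z^T\tau\le\sqrt{2r/\pi}\,\|z\|_2+o_P(r), \tag{10}$$
uniformly over all perturbations and all $\|z\|_\infty\le2L$.

Set $\nu=(\pi m/6)^{2/3}$, so that
$$m/\sqrt\nu=C_*,\qquad 2\nu/\pi=C_*/3.$$
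Let $h_c(u,g)$ equal $g$ if $u>c$, and $-g$ otherwise. This is the gain from moving a coefficient across a threshold at $c$.

*Step 4: Upper bound.* Given $e$, let $c$ be the point nearest to $b$ in a fixed grid on $[-3,3]$ of mesh at most $L^{-3}$. Put
$$S_c=\{k:d_k\le c\},\qquad X=W\cap(S'\triangle S_c).$$
By (2), $|\tau_k|\ge|d_k-c|-L^{-3}$ on $X$. Define $z_k=\pm|d_k-c|$ on $X$, with the sign of $\tau_k$, and $z_k=0$ elsewhere. Then
$$z^T\tau\ge\|z\|_2^2-L^{-3}\|z\|_1\ge\|z\|_2^2-O(r/L).$$
Combine this with (10) and the inequality $\sqrt{2r/\pi}\|z\|_2\le r/\pi+\|z\|_2^2/2$. We obtain the budget constraint
$$\frac1r\sum_{k\in X}(d_k-c)^2\le\frac2\pi+O(1/L)+o_P(1).$$

Using $\nu$ as a Lagrange multiplier, and applying (9) at each grid point,
$$\begin{aligned}
\frac1r\sum_{k\in X}h_c(d_k,g_k)&\le\frac\nu r\sum_{k\in X}(d_k-c)^2+\frac1r\sum_{k\in W}\big(h_c(d_k,g_k)-\nu(d_k-c)^2\big)^+\\
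&\le\frac{2\nu}\pi+2\,\mathbb E\int_0^\infty(Z-\nu u^2)^+\,du+O(1/L)+o_P(1).
\end{aligned}$$
The integral term equals $2m/(3\sqrt\nu)$, so the two main terms sum to $C_*$.

Now $J$ differs from $\sum_Xh_c(d_k,g_k)$ by the contribution of $F$ and by $\sum_{S_c}g_k-\sum_Sg_k$. The latter is $O_P(\sqrt r)$ at each grid point. On the event (8), therefore,
$$\sup_eJ/r\le C_*+O(L^{-1/2})+o_P(1).$$

*Step 5: A matching attack.* Now define
$$X=\{k\in W:h_0(d_k,g_k)>\nu d_k^2\},\qquad z_k=d_k\mathbf 1[k\in X],\qquad e=\operatorname{sgn}\Big(\sum_{k\in W}z_k\phi_k\Big).$$
Let $R=\min(L,\sqrt{|Z|/\nu})$. By (9), in probability,
$$\frac{\|z\|_2^2}r\to\zeta^2:=\frac{\mathbb ER^3}3,\qquad \frac1r\sum_{k\in X}h_0(d_k,g_k)\to\mathbb E[|Z|R],\qquad \frac{|X\cap S|-|X\setminus S|}r\to0. \tag{11}$$
Because of the truncation at $L$, we have $\zeta^2<m\nu^{-3/2}/3=2/\pi$. Hence $\kappa:=\sqrt{2/\pi}/\zeta>1$.

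We first show that this attack makes (10) asymptotically tight. Put
$$V_i=\frac Nr\sum_{k\in W}z_k^2\,\phi_k[i]^2,\qquad \chi_k=d_k^2\Pr(Z>\nu d_k^2).$$
Given the basis vectors, $z_k^2$ has mean $\chi_k+o(1)$, and $z_k^2z_l^2$ has mean $\chi_k\chi_l+o(1)$ for $k\ne l$, uniformly. Also $r^{-1}\sum_W\chi_k\to\zeta^2$. The rows of $\Psi$ have unit norm, so
$$\mathbb E\,\phi_k[i]^2=\frac1N,\qquad \mathbb E\,\phi_k[i]^2\phi_l[i]^2\le\frac1{N(N-1)},\qquad \mathbb E\,\phi_k[i]^4\le\frac{\beta^2}N.$$
As $N\beta^2\ll r$, we obtain $\mathbb EV_i\to\zeta^2$ and $\mathbb EV_i^2\le\zeta^4+o(1)$, uniformly in $i$. Thus $N^{-1}\sum_i\sqrt{V_i}\to\zeta$ in probability. Lemma 3 now gives
$$z^T\tau=\ell^{-1}\Big\|\sum_kz_k\phi_k\Big\|_1=\sqrt{2r/\pi}\,\|z\|_2+o_P(r). \tag{12}$$

Tightness determines the individual displacements. Let $\xi=\operatorname{sgn}(\tau-\kappa z)$ on $W$, and fix $\eta\in(0,1)$. Apply (10) to $z+\eta\xi$, subtract (12), and use
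$$\|z+\eta\xi\|_2\le\|z\|_2+\frac{2\eta z^T\xi+\eta^2|W|}{2\|z\|_2}.$$
This gives $\xi^T(\tau-\kappa z)\le\kappa\eta|W|/2+o_P(r)$. Since $\eta$ is arbitrary,
$$\sum_{k\in W}|\tau_k-\kappa z_k|=o_P(r).$$

Consequently, up to a total error $o_P(r)$, the quantity $(\lambda-y_k)/\ell=d_k-\tau_k$ equals $(1-\kappa)d_k$ on $X$ and $d_k$ on $W\setminus X$. For any fixed $\eta>0$, only $O(\eta r)$ indices have $|d_k|\le\eta$. Since $\kappa>1$, all but $o_P(r)$ indices of $W$ therefore satisfy
$$y_k>\lambda\ \text{ if }k\in S\triangle X,\qquad\quad 0<y_k<\lambda\ \text{ otherwise.}$$

Restricted to these indices, $S'$ and $S\triangle X$ both consist of the largest magnitudes, so one contains the other. By (11) and $|S'|=|S|$, their sizes within $W$ differ by at most $|F|+o_P(r)$. They therefore disagree on at most $4r/L^2+o_P(r)$ indices of $W$.

By (9), $\sum_Wg_k^2=(2L+o_P(1))r$. Cauchy–Schwarz bounds the sum of $|g_k|$ over the disagreements by $(\sqrt{8/L}+o_P(1))r$. On the event (8), we conclude that
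$$J/r\ge\mathbb E[|Z|R]-O(L^{-1/2})-o_P(1).$$
As $L\to\infty$, $\mathbb E[|Z|R]\to m/\sqrt\nu=C_*$. This matches Step 4 and proves the theorem. ∎

## VI. Consequences for the Defense

### A. Effect on Decisions

The additional distortion can be large enough to change the predicted class.

**Corollary 1.** *Let $\beta=O(N^{-1/2})$, let $\rho$ be bounded away from zero, and let $1/2<\alpha<1$. Normalize $\|x\|_2=1$, and suppose that*
$$N^{(\alpha-3)/2}\ll\epsilon\ll N^{-1}.$$
*With probability tending to one, no admissible perturbation changes the undefended decision $\operatorname{sgn}(w^Tx)$, while some admissible perturbation changes the defended decision $\operatorname{sgn}(w^Tf(x))$.*

*Remark.* For $\alpha<2/3$, this range includes budgets that satisfy $\mathrm{SNR}>2M$.

*Proof.* Here $\lambda$ has order $N^{-\alpha}$, and $\|x\|_\infty\le\beta\sum_ka_k=O(N^{1/2-\alpha})\to0$. Thus $w^Tx$ converges in distribution to $\sigma Z$, whereas $\Delta_0=o_P(1)$. This proves the first claim.

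The SNR lies between $N^{1-\alpha}$ and $N^{3(1-\alpha)/2}$, so Theorem 3 applies. The adversary can move the defended output in either direction by order $(\epsilon^2N^{3-\alpha})^{1/3}\to\infty$. The clean output $w^Tf(x)$ is $O_P(1)$, which proves the second claim. ∎

### B. Removing the Jump

Consider the front end that also subtracts $\theta$ from each retained magnitude. Its output coefficients are $\operatorname{sgn}(y_k)(|y_k|-\theta)^+$, which is soft thresholding [13] at a data-dependent level. Define its distortions relative to its own clean output.

**Proposition 1.** *For this front end:*

- *under the hypotheses of Theorem 1, $\Delta_{\rm SW}=(\mu+o_P(1))\,\epsilon K$;*
- *under those of Theorem 2, $\Delta_{\rm W}=\Delta_{\rm fix}+o_P(\epsilon K\bar M)$;*
- *under those of Theorem 3, $\Delta_{\rm W}=\Delta_{\rm fix}+o_P(\epsilon\sqrt{NK})$, and hence $\Delta_{\rm W}/\Delta_0=O_P(\sqrt\rho)$.*

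*Remark.* Shrinkage adds $K\lambda^2$ to the squared approximation error on clean data. That error was already at least $4^{-\alpha}K\lambda^2$, so it grows by a bounded factor.

*Proof.* Output coefficient $k$ changes by exactly $\ell(\tau_k+b)$ if $k\in S\setminus Q$, and does not change if $k\notin S\cup Q$. For $k\in Q$ it changes by at most $\ell(|\tau_k|+|b|)$, because soft thresholding is 1-Lipschitz in both its argument and its level. Hence
$$|D(e)-e^TPw|\le\ell|b|\,\Big|\sum_{k\le K}g_k\Big|+2T=O_P(\ell\sqrt K)+2T.$$
The claims follow from the bounds on $b$, $T$ and $e^TPw$ in the three proofs. ∎

All of these results are asymptotic, and they assume that the coefficients occupy uniformly random positions. Natural images favor low frequencies and coarse scales, and trained classifiers depend on the data. We have not analyzed or tested those settings.

## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," ICLR, 2014.

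[2] I. Goodfellow, J. Shlens and C. Szegedy, "Explaining and harnessing adversarial examples," ICLR, 2015.

[3] Z. Marzi, S. Gopalakrishnan, U. Madhow and R. Pedarsani, "Sparsity-based defense against adversarial attacks on linear classifiers," arXiv:1801.04695.

[4] S. Gopalakrishnan, Z. Marzi, M. Cekic, U. Madhow and R. Pedarsani, "Robust adversarial learning via sparsifying front ends," arXiv:1810.10625.

[5] J. Sulam, R. Muthukumar and R. Arora, "Adversarial robustness of supervised sparse coding," NeurIPS, 2020.

[6] M. Bafna, J. Murtagh and N. Vyas, "Thwarting adversarial examples: An $L_0$-robust sparse Fourier transform," arXiv:1812.05013.

[7] A. Athalye, N. Carlini and D. Wagner, "Obfuscated gradients give a false sense of security," ICML, 2018.

[8] L. Evans, H. Jandu, Z. Ye, Y. Lu and S. N. Gowda, "Compression as an adversarial amplifier through decision space reduction," arXiv:2604.06954.

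[9] R. J. Tibshirani, "Degrees of freedom and model search," arXiv:1402.1920.

[10] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.

[11] J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Math. Z.*, vol. 15, 1922.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[13] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.
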